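# Transformers With $r$ Attention Layers Track Conditionally Gaussian Filters at the Exact Rate $\sqrt{\log^{(r)}n\,/\,n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filterformers are known to approximate the optimal filter of a conditionally Gaussian system on sets of paths which their attention layer encodes without loss. These sets have probability zero under the law of the observations. We determine how accurate the model can be on the observations themselves. With $n$ attention heads in $r$ layers, and networks of unlimited size, the smallest Wasserstein error, uniformly in time, has order $\sqrt{\log^{(r)}n/n}$. Here $\log^{(r)}$ is the $r$-fold iterated logarithm, truncated at one, and the constants do not depend on $r$. Thus the original one-layer model has the same rate as equidistant sampling, each further layer takes one more logarithm, and $\log^*n-O(1)$ layers are necessary and sufficient for the rate $n^{-1/2}$. The lower bound holds in every dimension, at infinite precision, and for all hard-attention heads with quasi-convex scores. Its proof rests on a multiscale construction of paths which hide an interval from all heads at once.

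## 1 Introduction

In stochastic filtering, one computes the conditional law $\pi_t$ of a hidden signal $X_t$ from a noisy observation path $Y$. A neural network that does this in continuous time must first reduce the path to finitely many numbers. Whatever is discarded at this step limits the accuracy of everything that follows.

Horvath, Kratsios, Limmer and Yang [1] proposed the *Filterformer*. Its *pathwise attention* records the uniform distances from $Y$ to finitely many trainable reference paths, together with finitely many samples of $Y$. They show that this encoding is lossless on finite sets, on sets of piecewise linear paths, and on isometric copies of compact manifolds, and they approximate conditionally Gaussian filters on these domains. An actual observation path almost surely lies outside any given domain of this kind. We therefore ask:

*How accurately can pathwise attention filter the true observation process, and how much is gained by stacking it?*

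We answer both questions up to constant factors.

**Connections to the Approximation of Brownian Motion.** From $n$ point evaluations, a Brownian path or a diffusion can be recovered in the uniform norm with error of order $\sqrt{\log n/n}$. Choosing the points adaptively does not improve this order [2, 3]. For Brownian motion, arbitrary linear encoders do not improve it either [4]. Splines with $n$ free knots reach $n^{-1/2}$, with knots given by $n$ successive stopping times [5]. Local extrema are used to enclose Brownian paths in [6].

These results do not say what non-linear measurements achieve in a bounded number of rounds. Counting dimensions cannot settle this, because a single general continuous measurement can locate a vector to any precision with high probability [7].

**Main Result.** Put $\ell_1(n)=\log n$ and $\ell_{r+1}(n)=\max\{1,\log\ell_r(n)\}$. For every system in the class described below, the optimal error with $n$ heads in $r$ layers has order $\sqrt{\ell_r(n)/n}$ (Theorem 1). The same rate governs the recovery of the path itself (Propositions 1 and 2). To our knowledge this is new for Brownian motion, already when $r=1$. In particular, one layer of pathwise attention has no better rate than a linear encoder, while two layers beat every linear encoder.

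**Technical Contributions.** The lower bound removes one layer at a time. After each layer we exhibit many short intervals on which the path can move by a prescribed height without changing any output. The main difficulty is the first layer, where any loss appears in the final rate. Lemma 2 shows that $K$ heads on $[0,1]$ can be kept away from a window of length of order $1/K$ and height $h$, at Cameron–Martin energy $O(Kh^2)$. This is the order of the energy of a single spike filling the window.

Several ideas have precedents. Iterated-logarithm trade-offs, proved by round elimination, occur in communication complexity [8]. Lemma 1 adapts Hahn's method of fixing a few inputs to capture hard-attention heads [9]. Step 1 of Lemma 3 is a random sampling argument in the style of [10].

### 1.1 The Layered Filterformer Model

We keep the three phases of [1]: attention, a multilayer perceptron (MLP), and a decoder into Gaussian measures. The first phase may now be repeated, with each layer choosing its reference paths and sampling times from the outputs of earlier layers. We count heads and layers, and place no limit on the size of the MLPs.

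### 1.2 Organization of Paper

Section 2 describes the systems and Section 3 the model. Section 4 states the main theorem and derives it from three propositions. Section 5 discusses its scope. The propositions are proved in Section 6.

## 2 The Setting

Fix $T>0$. We write $\|\cdot\|$ for the uniform norm and $y^t=y_{\cdot\wedge t}$ for a stopped path. All probability measures are completed. The constant $C$ may change from line to line.

### 2.1 Regularity Conditions on the Partially-Observed System

As in [1], the signal $X\in\mathbb R^{d_X}$ and the observation $Y\in\mathbb R^d$ satisfy
$$
dX_t=(a_0+a_1X_t)\,dt+\sum_{i=1}^2b_i\,dW^{(i)}_t,\qquad
dY_t=(A_0+A_1X_t)\,dt+\sum_{i=1}^2B_i\,dW^{(i)}_t .
$$
The $W^{(i)}$ are independent Brownian motions, and the coefficients are non-anticipative functionals of $(t,Y)$. Write $b\circ B=\sum_ib_iB_i^\top$, and similarly $b\circ b$ and $B\circ B$.

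**Assumption 1.**

(i) $Y_0=0$ and $\pi_t=\mathcal N(\mu_t,\Sigma_t)$, where $\Sigma_t$ is positive definite and
$$
\begin{aligned}
d\mu_t&=(a_0+a_1\mu_t)\,dt+\Gamma_t\big(dY_t-(A_0+A_1\mu_t)\,dt\big),\\
d\Sigma_t&=\big(a_1\Sigma_t+\Sigma_ta_1^\top+b\circ b-\Gamma_t(B\circ B)\Gamma_t^\top\big)\,dt,
\end{aligned}\tag{1}
$$
with gain $\Gamma_t=(b\circ B+\Sigma_tA_1^\top)(B\circ B)^{-1}$.

(ii) $B\circ B$ is constant and invertible.

(iii) For every $R$ there is $L_R$ such that each $c\in\{a_0,a_1,A_0,A_1,b\circ b,b\circ B\}$ satisfies
$$|c(t,y)-c(s,z)|\le L_R\big(|t-s|^{1/2}+\|y^t-z^s\|\big)\quad\text{when }\|y^t\|,\|z^s\|\le R.$$

(iv) Almost surely, $\Gamma$ does not vanish identically.

Item (i) is the conclusion of the Liptser–Shiryaev theorem [11, Theorems 12.6 and 12.7], on which [1] also relies. Items (ii)–(iv) hold for constant-coefficient Kalman–Bucy systems with non-zero gain. They also hold for the non-Markovian system used in the experiments of [1].

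### 2.2 Source Space: The Law of the Observations

After a linear change of coordinates, we assume $B\circ B=I$. This preserves the class of convex heads defined below, and the construction in Section 6.2 works for any Euclidean norm.

Now $Y$ is a Brownian motion plus an adapted drift which is almost surely square integrable. By localization and Girsanov's theorem, its law is absolutely continuous with respect to Wiener measure $\mathbb Q$. Hence for every $\delta>0$ there is $\eta>0$ such that
$$\mathbb Q(\mathcal A)\le\eta\quad\Longrightarrow\quad\mathbb P(Y\in\mathcal A)\le\delta/5.\tag{2}$$

## 3 The Model

### 3.1 Layered Pathwise Attention

A *distance head* returns $\|y-f\|$ for a continuous reference path $f$. A *sampling head* returns $y_s$ for a time $s$.

**Definition 1 ($r$-Layer Filterformer).** The model has $n$ distance or sampling heads, divided among at most $r$ layers. The heads of the first layer are fixed. In each later layer, a ReLU MLP applied to the earlier outputs computes the sampling times, and the coefficients of the reference paths in a fixed finite dictionary.

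A final ReLU MLP maps $t$ and all outputs to a vector, which is projected onto a simplex. If $(v_i)$ is the projection, the prediction is
$$F(t,y)=\mathcal N\Big(\sum_iv_im^{(i)},\sum_iv_i\Sigma^{(i)}\Big)$$
for fixed means $m^{(i)}$ and covariances $\Sigma^{(i)}$.

The last step is the geometric attention of [1].

### 3.2 Convex Heads

Our lower bound applies to a larger class of models.

**Definition 2 (Convex Heads and Readers).** A *convex head* is given by an upper semicontinuous score $\varphi:[0,T]\times\mathbb R^d\to[-\infty,\infty)$ which is quasi-convex in its second argument. It returns $(\tau,y_\tau)$, where $\tau$ is the first maximizer of $t\mapsto\varphi(t,y_t)$.

An *$(r,n)$-reader* applies at most $n$ convex heads in $r$ layers. The heads of each layer may depend arbitrarily on the earlier outputs. Its prediction $F(t,y)$ is an arbitrary function of $t$ and all outputs. We only require $F$ to be measurable in $(t,y)$.

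The scores $|x-f_t|$ and $-|t-s|$ give distance and sampling heads. So the Filterformer of [1] is a $(1,n)$-reader, where $n$ counts its reference paths and query times, and an $r$-layer Filterformer is an $(r,n)$-reader. Hard dot-product attention, with score $\langle k_t,x\rangle+p_t$ for continuous $k$ and $p$, is also covered.

## 4 Main Result

**Theorem 1 (The Exact Rate at Every Depth).** Let Assumption 1 hold and let $\delta\in(0,1)$. There are $c,C,n_0>0$, depending only on $\delta$, $T$ and the system, such that the following hold for all $n\ge n_0$ and all $r\ge1$.

(i) Every $(r,n)$-reader $F$ with values in $\mathcal P_1(\mathbb R^{d_X})$ satisfies, with probability at least $1-\delta$,
$$\sup_{t\le T}\mathcal W_1\big(\pi_t,F(t,Y)\big)\ge c\sqrt{\ell_r(n)/n}.$$

(ii) Some $r$-layer Filterformer $F$ with at most $n$ heads satisfies, with probability at least $1-\delta$,
$$\sup_{t\le T}\mathcal W_2\big(\pi_t,F(t,Y)\big)\le C\sqrt{\ell_r(n)/n}.$$
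For $r=1$, it can be chosen with the architecture of [1].

In particular, the bound in (i) applies to the worst-case error on every set of paths of probability greater than $\delta$.

| Layers | Optimal error with $n$ heads | Heads needed for error $\varepsilon$ |
|---|---|---|
| $1$ | $\sqrt{\log n/n}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $2$ | $\sqrt{\log\log n/n}$ | $\varepsilon^{-2}\log\log(1/\varepsilon)$ |
| $r$ | $\sqrt{\ell_r(n)/n}$ | $\varepsilon^{-2}\ell_r(1/\varepsilon)$ |
| at least $\log^*n-O(1)$ | $n^{-1/2}$ | $\varepsilon^{-2}$ |

*Table 1. The orders given by Theorem 1. Here $\log^*n=\min\{r:\ell_r(n)=1\}$.*

### 4.1 Proof Overview

The first two propositions determine the encoding error for the canonical Brownian motion $y$ under $\mathbb Q$.

**Proposition 1 (The Loss of Convex Attention).** Let $U\subseteq[0,T]$ be an interval of positive length and let $\eta>0$. There are $c,n_0>0$ such that the following holds for $n\ge n_0$ and $r\ge1$. Every real-valued $(r,n)$-reader $F$, even one with free access to the coordinates $y^{(2)},\dots,y^{(d)}$, satisfies
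$$\mathbb Q\Big(\sup_{t\in U}|y^{(1)}_t-F(t,y)|<c\sqrt{\ell_r(n)/n}\Big)\le\eta.$$

It follows that a Borel set on which a pathwise attention layer is injective has probability zero. Indeed, inverting the layer gives a reader with no error on that set.

Let $t_j=jT/m$. Call a continuous process $\hat y$ *$m$-admissible* if, for each $j$, we have $\hat y_{t_j}=y_{t_j}$ and $\hat y^{t_j}$ is a function of $y^{t_j}$.

**Proposition 2 (A Matching Encoder).** For $\eta>0$ there are $C,n_0$ such that the following holds for $n\ge n_0$ and $r\ge1$. There are $m\ge n/C$ and an $m$-admissible $\hat y$ with
$$\mathbb E_{\mathbb Q}\big[1\wedge\|y-\hat y\|^2\big]\le C\ell_r(n)/n.$$
On a set of $\mathbb Q$-measure at least $1-\eta$, the path $\hat y$ is a continuous function of the outputs of $r$ attention layers as in Definition 1, with at most $n$ heads. For $r=1$ only sampling heads are used.

To pass between the path and the filter, write (1) as
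$$dZ_t=\alpha(t,Y,Z_t)\,dt+\gamma(t,Y,Z_t)\,dY_t,\qquad Z=(\mu,\Sigma).$$
Choose $R$ such that $\|Y\|,\|Z\|<R$ with probability at least $1-\delta/5$. Multiply $\alpha$ and $\gamma$ by Lipschitz cut-offs in $\|y^t\|$ and $|Z_t|$ which equal one up to radius $R$. The new coefficients are bounded and Lipschitz in $Z_t$, and they satisfy Assumption 1(iii) globally.

The truncated equation has a strong solution under $\mathbb Q$. By absolute continuity and pathwise uniqueness, this solution evaluated at $Y$ equals the filter on the event above. From now on $Z,\alpha,\gamma$ denote the truncated objects, and $\gamma_t=\gamma(t,y,Z_t)$.

For an $m$-admissible $\hat y$, define $\hat Z_0=Z_0$ and, on $[t_j,t_{j+1}]$,
$$\hat Z_t=\hat Z_{t_j}+\hat\alpha_j(t-t_j)+\hat\gamma_j(\hat y_t-\hat y_{t_j}),\qquad(\hat\alpha_j,\hat\gamma_j)=(\alpha,\gamma)(t_j,\hat y,\hat Z_{t_j}).\tag{3}$$

**Proposition 3 (Stability of the Filter).** Under $\mathbb Q$,
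$$\mathbb E\big[1\wedge\|Z-\hat Z\|^2\big]\le C\big(m^{-1}+\mathbb E[1\wedge\|y-\hat y\|^2]\big).$$
If $\hat y$ is the linear interpolation of $y$ on the grid, then $\mathbb E\max_j|\gamma_{t_j}-\hat\gamma_j|^2\le Cm^{-2/3}$ and
$$\mathbb E\max_j\sup_{t_j\le t\le t_{j+1}}\big|Z_t-Z_{t_j}-\hat\gamma_j(y_t-y_{t_j})\big|\le Cm^{-2/3}.\tag{4}$$

**Proof of Theorem 1.** Fix $\eta$ as in (2). In each part we discard at most five events of probability at most $\delta/5$, one of which is the failure of the truncation.

*Part (i).* The gain is continuous and not identically zero. So we may fix $k$ such that, outside one discarded event, some entry $\Gamma^{ab}$ has absolute value at least $2/k$ throughout one of the intervals $U=[iT/k,(i+1)T/k]$.

Let $m=kn$ and add the $m$ grid samples to the first layer of $F$. These determine the $\mu$-block $\hat\Gamma_j$ of $\hat\gamma_j$ for the linear interpolation $\hat y$. Let $\bar\mu_t$ be the mean of $F(t,y)$. For each triple $(a,b,U)$ and $t\in[t_j,t_{j+1}]\subseteq U$, set
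$$
G(t,y)=y^{(b)}_{t_j}+\frac{1}{\hat\Gamma_j^{ab}}\Big(\bar\mu^{(a)}_t-\bar\mu^{(a)}_{t_j}-\sum_{b'\ne b}\hat\Gamma^{ab'}_j\big(y^{(b')}_t-y^{(b')}_{t_j}\big)\Big).
$$
Use either formula at shared endpoints, and put $G=0$ if the denominator vanishes. Then $G$ is an $(r,(k+1)n)$-reader with free access to the coordinates other than $b$.

Apply Proposition 1 with $\eta/(kd\,d_X)$ in place of $\eta$. Outside one discarded event, each of these readers estimates $y^{(b)}$ on $U$ with error at least $c'\sqrt{\ell_r(n)/n}$.

By Proposition 3, for large $n$ and outside one more event, $\max_j|\gamma_{t_j}-\hat\gamma_j|\le1/k$ and the remainder in (4) is at most $n^{-3/5}$. Let $\varepsilon=\sup_t\mathcal W_1(\pi_t,F(t,Y))$, so that $\|\mu-\bar\mu\|\le\varepsilon$. For the triple on which the gain is large, $|\hat\Gamma_j^{ab}|\ge1/k$. Therefore
$$c'\sqrt{\ell_r(n)/n}\le k\,(2\varepsilon+n^{-3/5}),$$
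which proves (i).

*Part (ii).* Take $\hat y$ from Proposition 2. By Proposition 3 and Markov's inequality, after discarding events we have the following:

- $\hat y$ is a continuous function of the outputs;
- $\|Z-\hat Z\|\le C\sqrt{\ell_r(n)/n}$;
- $\Sigma_t\succeq\varsigma I$ for all $t$, where $\varsigma>0$ does not depend on $n$ or $r$.

Discard a fifth event so that the remaining set of paths is compact. On this set, $\hat Z_t$ is a continuous function of $t$ and the outputs, and its covariance part is positive definite for large $n$.

Take the pairs $(m^{(i)},\Sigma^{(i)})$ from a fine net of the range of $\hat Z$. A partition of unity subordinate to this net gives continuous weights $v_i$, which a ReLU MLP approximates uniformly. The projection onto the simplex is 1-Lipschitz, so the resulting Filterformer reproduces $\hat Z$ within $1/n$. We conclude with the standard bound
$$\mathcal W_2^2\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\le|\mu-\mu'|^2+\varsigma^{-1}\|\Sigma-\Sigma'\|_F^2\qquad(\Sigma\succeq\varsigma I).$$

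For $r=1$, the attention layer of [1] returns the required samples when its similarity score is constant and its positional encoding is the identity. ∎

## 5 Discussion and Future Work

Theorem 1 concerns models that encode the path once and then predict at all times. This is the model analysed in the embedding and approximation proofs of [1], where the path features do not depend on $t$. That paper also describes $t$ as a mask. A model which re-evaluates its heads on the stopped path for every $t$ can read off $Y_t$, and Theorem 1(i) does not apply to it. Proposition 1 still bounds its encoding loss at each fixed time.

Our constants are large, so the separation between depths is asymptotic. We do not know the sharp constants. We also do not know whether the lower bound extends to scores that are not quasi-convex, or to softmax heads.

## 6 Proofs

### 6.1 The Loss of Convex Attention – Proof of Proposition 1

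Conditioning on the other coordinates and absorbing them into the scores, we may assume $d=1$. By Brownian scaling, we may assume $|U|=1$.

#### 6.1.1 Monotone Heads

A head is *monotone with sign* $\sigma\in\{\pm1\}$ if its score is non-decreasing in $\sigma x$. Given a convex head, put
$$\varphi^\sigma(t,x)=\inf_{v\ge0}\varphi(t,x+\sigma v).$$
These two scores are upper semicontinuous and monotone, and quasi-convexity gives $\varphi=\max\{\varphi^+,\varphi^-\}$. So the first maximizer of $\varphi$ along a path is the first maximizer of $\varphi^+$ or of $\varphi^-$. Evaluating $\varphi$ at their two outputs tells us which. Thus the outputs of $n$ convex heads are determined by those of $2n$ monotone heads.

For a head, a compact interval $J$ and a continuous function $u$, write
$$\operatorname{top}_J(u)=\max_{t\in J}\big(\varphi(t,u_t),-t\big),$$
in the lexicographic order. Disjoint intervals have different values of $\operatorname{top}$. For a head of sign $\sigma$,
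$$\sigma u\le\sigma u'\text{ on }J\quad\Longrightarrow\quad\operatorname{top}_J(u)\le\operatorname{top}_J(u').\tag{5}$$

#### 6.1.2 Screens

**Definition 3.** Let $\mathcal H$ be a finite family of monotone heads. A *$(\rho,h)$-screen* for $\mathcal H$ on $J$ consists of a compact interval $J'\subseteq J$ and a continuous piecewise linear function $g$, zero outside $J$ and constant on $J'$, with the following property. If $u$ is continuous on $J$ and
$$|u-g|\le\rho\text{ on }J\setminus J',\qquad|u-g|\le\rho+h\text{ on }J',$$
then every head in $\mathcal H$ satisfies
$$\operatorname{top}_{J'}(u)<\operatorname{top}_J(u).\tag{6}$$
The *amplitude* of the screen is the supremum of $\|u\|$ over all such $u$. Its *energy* is $\mathcal E(g)=\int|g'|^2$.

The first construction has amplitude close to $h$, which allows it to be used repeatedly.

**Lemma 1 (Screens of Small Amplitude).** If $\#\mathcal H<L$ for an integer $L$, there is a $(\rho,h)$-screen with $|J'|=|J|/(3L)$, amplitude at most $h+3\rho$, and energy at most $6L^2(h+2\rho)^2/|J|$.

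*Proof.* Divide $J$ into $L$ equal pieces, with middle thirds $J_1,\dots,J_L$. Take the heads in turn. A head of sign $\sigma$ claims the unclaimed $J_i$ for which $\operatorname{top}_{J_i}(\sigma(h+\rho))$ is largest, and we put $g=\sigma(h+2\rho)$ there. Put $g=0$ on the remaining $J_i$ and at the endpoints of all pieces, and interpolate linearly. Let $J'$ be one of the unclaimed intervals.

For $u$ as in Definition 3, we have $\sigma u\ge h+\rho$ on the interval claimed by the head, and $\sigma u\le h+\rho$ on $J'$. So (5) gives (6). There are at most $2L$ ramps, each of length $|J|/(3L)$ and height $h+2\rho$, which gives the bounds. ∎

The second construction has a larger amplitude, but its energy is linear in the number of heads it can screen. Put
$$\Lambda_k=\prod_{i=1}^k32^i=2^{5k(k+1)/2},\qquad S_k=\prod_{i=1}^k2^{i+2}=2^{2k+k(k+1)/2}.$$

**Lemma 2 (Screens of Small Energy).** If $\#\mathcal H<\Lambda_k/6$, there is an $(h,h)$-screen with amplitude at most $2S_kh$ and energy at most $Ch^2/|J'|$, where $C$ is absolute. The length $|J'|$ depends only on $|J|$ and $k$, and lies between $|J|/(4\Lambda_k)$ and $|J|/\Lambda_k$.

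*Proof.* Put $\rho=2h$. We prove the following by induction on $k\ge0$, for arbitrary $J$ and $\mathcal H$. There are $J'$ and $g$, with $g$ zero outside $J$ and constant on $J'$, such that
$$
|J'|=\frac{|J|}{\Lambda_k}\prod_{i=1}^k(1-2^{-i}),\qquad0\le g\le(S_k-1)\rho,\qquad
\mathcal E(g)\le\frac{\rho^2}{|J'|}\sum_{i=1}^k\frac{2^{11i+2}S_i^2}{\Lambda_i}.
$$
Moreover, all but at most $\#\mathcal H\,\Lambda_k^{-1}\prod_{i=1}^k(1+2^{1-i})$ heads satisfy (6) for every $u$ with $|u-g|\le\rho$ on $J$.

This implies the lemma. The first product is at least $1/4$ and the second is at most $2e<6$, so no head is exceptional. The terms of the sum equal $2^{15i+2-3i(i+1)/2}$, so the sum is bounded.

For $k=0$, take $J'=J$ and $g=0$. Now let $k\ge1$.

*Step 1: Random Levels.* Divide $J$ into $32^k$ equal pieces. Let $J_i$ be the concentric subinterval of the $i$-th piece of relative length $1-2^{-k}$. Put $\varrho=S_{k-1}\rho$. Choose independent levels $\xi_i$ uniformly from $2\varrho\cdot\{0,1,\dots,2^k+1\}$. Call $\xi_i$ *interior* if it is neither the smallest nor the largest value. This has probability $(1+2^{1-k})^{-1}$.

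Call a head of sign $\sigma$ *risky at $j$* if
$$\operatorname{top}_{J_j}(\xi_j+\sigma\varrho)>\operatorname{top}_{J_i}(\xi_i-\sigma\varrho)\quad\text{for all }i\ne j.$$
Let $\Omega_j$ be the same event with $\xi_j-\sigma\varrho$ on the left. For a fixed head, the events $\Omega_j$ are disjoint. Adding $2\sigma\varrho$ to $\xi_j$ injects the configurations in which $\xi_j$ is interior and the head is risky at $j$ into $\Omega_j$. Hence
$$\sum_j\Pr(\xi_j\text{ is interior and the head is risky at }j)\le1.$$
Summing over the heads, we find an index $j$ and a configuration $\xi$ for which at most $32^{-k}(1+2^{1-k})\#\mathcal H$ heads are risky at $j$. Fix them.

*Step 2: Recursion.* Apply the induction hypothesis on $J_j$ to the risky heads, with shifted scores $\varphi(t,\xi_j+\cdot)$. This gives $J'$ and a function $g_1$. Let $g_0$ equal $\xi_i$ on each $J_i$, vanish at the endpoints of the pieces, and be linear in between. Put $g=g_0+g_1$.

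If $|u-g|\le\rho$, then $|u-\xi_i|\le\varrho$ on every $J_i$, including $J_j$. By (5), a head which is not risky at $j$ has $\operatorname{top}_{J_j}(u)<\operatorname{top}_J(u)$, so it satisfies (6). A risky head which is not exceptional in the induction hypothesis has $\operatorname{top}_{J'}(u)<\operatorname{top}_{J_j}(u)$, so it also satisfies (6). This gives the claimed number of exceptions.

*Step 3: Size and Energy.* We have $g+\rho\le(2^{k+1}+3)\varrho\le S_k\rho$. The function $g_0$ has $2\cdot32^k$ ramps, each of length $2^{-k-1}32^{-k}|J|$ and height at most $S_k\rho$. Therefore
$$\mathcal E(g_0)\le\frac{2^{11k+2}S_k^2\rho^2}{|J|}\le\frac{2^{11k+2}S_k^2\rho^2}{\Lambda_k|J'|}.$$
Since $g_0$ is constant on $J_j$, the energies of $g_0$ and $g_1$ add. ∎

#### 6.1.3 Removing One Layer

We use three standard facts about a Brownian bridge $\beta$ on an interval $I$ of length $w$.

**(B1)** For an interval $J'\subseteq I$, let $\beta^\circ$ be $\beta$ with its piece over $J'$ replaced by the chord. Then $\beta-\beta^\circ$ is a Brownian bridge on $J'$, independent of $\beta^\circ$.

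**(B2)** $\Pr(\|\beta\|\ge\rho)\le2e^{-2\rho^2/w}$. This is less than $1/2$ if $\rho^2\ge w$.

**(B3)** If $g$ vanishes at the endpoints of $I$, then
$$\Pr(\|\beta-g\|<\rho)\ge\exp\big(-C(1+\mathcal E(g)+w/\rho^2)\big).$$
This combines the Cameron–Martin shift inequality with the small-ball estimate for $\beta$; see [12].

A *box* $\mathfrak B$ is specified by the following data:

- finitely many compact intervals of a common length $w$ with disjoint interiors, called *cells*;
- a continuous path $z$ which is affine on each cell;
- a *height* $h\in(0,\infty]$.

It consists of the continuous paths $y$ that equal $z$ outside the interiors of the cells and satisfy $\|y-z\|<h$. Under the measure $\mathbb Q_{\mathfrak B}$, the restrictions $\beta_I$ of $y-z$ to the cells $I$ are independent Brownian bridges conditioned on $\|\beta_I\|<h$.

Let $J_I$ be the middle third of $I$, and suppose $H+2\sqrt w\le h$. Apply (B3) with $\rho=\sqrt w$ to the trapezoid equal to $\sigma(H+\sqrt w)$ on $J_I$. The resulting event lies inside $\{\|\beta_I\|<h\}$, so conditioning only increases its probability. Thus, for a sufficiently large absolute constant $C_0$,
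$$\mathbb Q_{\mathfrak B}(\sigma\beta_I\ge H\text{ on }J_I)\ge2p,\qquad p=\exp\big(-C_0(1+H^2/w)\big).\tag{7}$$

**Lemma 3 (Layer Elimination).** Let $\mathfrak B$ have at least $M$ cells, cell length $w$ and height $h$. Let $H,\rho,h',w',E,\theta>0$ satisfy $H+2\sqrt w\le h$, $\rho\le H$ and $w'\le h'^2$. With $p$ as in (7), put
$$K=\frac{12n}{p\theta M},\qquad q=\exp\big(-C_0(1+E+w/\rho^2)\big).$$
Suppose that every family of at most $K$ monotone heads has, on every interval of length $w/3$, a $(\rho,h')$-screen with $|J'|=w'$, amplitude at most $H$, and energy at most $E$.

Then, for any $n$ convex heads, $\mathbb Q_{\mathfrak B}$ is a mixture of measures $\mathbb Q_{\mathfrak B'}$. Each $\mathfrak B'\subseteq\mathfrak B$ is a box of cell length $w'$ and height $h'$ on which all $n$ outputs are constant. With mixing probability at least $1-\theta-33/(qM)$, it has at least $qM/12$ cells.

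*Proof.* Increasing $M$ weakens the hypothesis on screens and strengthens the conclusion, so we may let $M$ be the exact number of cells. Replace the heads by $2n$ monotone heads. We draw $y$ from $\mathbb Q_{\mathfrak B}$ and disclose it in stages.

*Step 1: Masks.* Independently *open* each cell with probability $1/2$, and disclose $y$ on the open cells. An open cell $I$ is a *$\sigma$-mask* if $\sigma\beta_I\ge H$ on $J_I$. By (7), each cell is a $\sigma$-mask with probability at least $p$, independently of the others.

For a head of sign $\sigma$, order the cells by decreasing $\operatorname{top}_{J_I}(z+\sigma H)$. This order is not random. A cell is *exposed* to the head if it comes before every $\sigma$-mask. The expected number of exposed cells is at most $1/p$.

Suppose that an unopened cell $I$ is not exposed to the head and that $|\beta_I|\le H$ on $J_I$. Then a mask $I^*$ precedes it, and (5) gives
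$$\operatorname{top}_{J_I}(y)\le\operatorname{top}_{J_I}(z+\sigma H)<\operatorname{top}_{J_{I^*}}(z+\sigma H)\le\operatorname{top}_{J_{I^*}}(y).\tag{8}$$

Call a cell a *candidate* if it is unopened and exposed to at most $K$ heads. With probability at least $1-\theta$, there are at most $2n/(p\theta)=KM/6$ exposures in total. In that case at most $M/6$ cells are exposed to more than $K$ heads. By Chebyshev's inequality, at least $M/3$ cells are unopened with probability at least $1-9/M$. When both events hold, there are at least $M/6$ candidates.

*Step 2: Screens.* For each candidate $I$, fix a screen $(g_I,J'_I)$ on $J_I$ for the heads to which $I$ is exposed, using the scores $\varphi(t,z_t+\cdot)$. Form $\beta_I^\circ$ with respect to $J_I'$ as in (B1), and let
$$G_I=\big\{\|\beta^\circ_I-g_I\|<\rho,\ \|\beta_I-\beta_I^\circ\|<h'\big\}.$$
On $G_I$, the function $\beta_I$ satisfies the inequalities in Definition 3, and $\|\beta_I\|\le H<h$.

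Since $g_I$ is constant on $J'_I$, the inequality $\|\beta_I-g_I\|<\rho$ implies $\|\beta^\circ_I-g_I\|<\rho$. By (B1)–(B3), $G_I$ therefore has probability at least $q$, provided $C_0$ was chosen large enough. Given Step 1, these events are independent. If there are at least $M/6$ candidates, Chebyshev's inequality shows that at least $qM/12$ of the events occur, with probability at least $1-24/(qM)$.

*Step 3: The New Box.* Disclose which $G_I$ occur. On those cells disclose $\beta^\circ_I$, and on all other cells disclose $y$. We have $G_I\subseteq\{\|\beta_I\|<h\}$. So, by (B1), the undisclosed parts are independent bridges on the intervals $J_I'$, conditioned only to have norm less than $h'$. The conditional law of $y$ is thus $\mathbb Q_{\mathfrak B'}$ for a box $\mathfrak B'\subseteq\mathfrak B$ with these intervals as cells.

Every path in $\mathfrak B'$ has the same masks and satisfies the same events $G_I$. No head selects a time in $J_I'$: this follows from (6) if $I$ is exposed to it, and from (8) otherwise. All paths in $\mathfrak B'$ agree outside its cells, so all outputs are constant on $\mathfrak B'$. ∎

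#### 6.1.4 Conclusion of the Proof

Fix the reader. In Steps 1–3 we assume $\ell_r(n)\ge\ell_*$, where $\ell_*$ is sufficiently large in terms of $\eta$. Step 4 treats the remaining case.

Let $\lambda\le\log n$ be a large parameter, to be chosen in Step 3, and put $h_1=\sqrt{\lambda/n}$. We shall define numbers $x_i\ge1$, $w_i$ and $h_i$ satisfying
$$h_1^2/w_i\le x_i,\qquad h_1/2\le h_i\le h_1.\tag{9}$$
A box is *of class $i$* if it has at least $ne^{-x_i}$ cells, all inside $U$, it has cell length $w_i$ and height $h_i$, and the outputs of the first $i$ layers are constant on it.

*Step 1: The First Layer.* Put $\theta=\eta/4$ and $D=150e^{2C_0}/\theta$. Let $k$ be the largest integer with $\Lambda_k\le\lambda^2$, and put $w=\Lambda_k/(Dn)$. As $\lambda\to\infty$,
$$\Lambda_k=\lambda^{2-o(1)},\qquad S_k^2=\lambda^{4/5+o(1)}.$$
So for large $\lambda$ we have $4D\lambda S_k^2\le\Lambda_k$, that is, $2S_kh_1\le\sqrt w$.

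Place at least $M=1/(2w)$ cells of length $w$ in $U$, and condition on the path outside their interiors. This writes $\mathbb Q$ as a mixture of box measures of infinite height.

Apply Lemma 3 with $H=\sqrt w$ and $\rho=h'=h_1$. Here $p=e^{-2C_0}$ and $K=24\Lambda_k/150<\Lambda_k/6$. Hence Lemma 2 provides the screens, with
$$\frac1{12Dn}\le w_1:=w'\le\frac1{3Dn},\qquad E\le CD\lambda.$$
Also $w/\rho^2\le\lambda$ and $M\ge n/\lambda^2$. Thus there is $C_2=C_2(\eta)\ge1$ such that $x_1=C_2\lambda$ satisfies (9) and $qM/33\ge ne^{-x_1}$. We obtain a box of class $1$, except with probability at most $\eta/4+e^{x_1}/n$.

*Step 2: The Later Layers.* On a box of class $i$, the heads of layer $i+1$ are fixed. Apply Lemma 3 with
$$M=ne^{-x_i},\quad\theta=e^{-x_i},\quad\rho=\sqrt{w_i},\quad H=h_i-2\rho,\quad h'=h_{i+1}:=h_i-5\rho.$$
By (9), $L:=\lfloor K\rfloor+1\le e^{Cx_i}$ for an absolute $C$. Lemma 1 provides the screens, with $w_{i+1}:=w_i/(9L)$ and $E=18L^2x_i$.

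The total loss of height over all layers is at most
$$5\sum_i\sqrt{w_i}\le7.5\sqrt{w_1}\le h_1/2$$
when $\lambda\ge225$. This gives the second part of (9) and the side conditions of Lemma 3.

For a large absolute constant $C_1\ge1+2C_0$, the number
$$x_{i+1}:=e^{C_1x_i}$$
satisfies the first part of (9) and $qM/33\ge ne^{-x_{i+1}}$. We obtain a box of class $i+1$, except with probability at most $e^{-x_i}+e^{x_{i+1}}/n$.

*Step 3: The Error.* Choose $\lambda=\ell_r(n)/(2C_1C_2)$. We claim that $x_i\le\ell_{r+1-i}(n)/(2C_1)$ for $i\le r$. This holds for $i=1$. Since $\ell_r(n)>1$, none of the logarithms is truncated. Hence, inductively,
$$x_{i+1}\le\ell_{r-i}(n)^{1/2}\le\ell_{r-i}(n)/(2C_1),$$
provided $\ell_*\ge4C_1^2$. In particular $e^{C_1x_r}\le\sqrt n$.

On a box of class $r$, the prediction is a fixed function of $t$. Apply (7) with $H=h_r/2$. At the midpoint of each cell, each of the events $\beta_I\ge h_r/2$ and $\beta_I\le-h_r/2$ has probability at least $p_r=e^{-C_0(1+x_r)}$. One of the two forces an error of at least $h_r/2\ge h_1/4$. The cells are independent, so the error is below $h_1/4$ with probability at most
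$$(1-p_r)^{ne^{-x_r}}\le\frac{e^{x_r}}{p_rn}\le\frac{e^{C_1x_r}}n\le n^{-1/2}.$$

We add the exceptional probabilities from Steps 1 and 2, using $x_{i+1}\ge x_i+1$. This gives
$$\mathbb Q\Big(\sup_{t\in U}|y_t-F(t,y)|<h_1/4\Big)\le\frac\eta4+2e^{-x_1}+3n^{-1/2}\le\eta.$$
Since $h_1^2=\ell_r(n)/(2C_1C_2n)$, this is the required bound.

*Step 4: The Case $\ell_r(n)<\ell_*$.* It suffices to prove a lower bound $c/\sqrt n$ for $2n$ monotone heads chosen one after another.

Divide $U$ into $32n$ intervals $I_j$ of length $w=1/(32n)$, and let $\Delta_j$ be the tent of height one on $I_j$. By Lévy's construction,
$$y=z+\sum_j\xi_j\Delta_j,$$
where the $\xi_j\sim\mathcal N(0,w/4)$ are independent of each other and of $z$. Disclose $z$ and all $|\xi_j|$. The signs remain independent and fair.

For each head, of sign $\sigma$ say, disclose the remaining signs in decreasing order of $\operatorname{top}_{I_j}(z+\sigma|\xi_j|\Delta_j)$. Stop when a sign equals $\sigma$, or when none is left. By (5), the output of the head is then determined.

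The number of disclosed signs is dominated by the number of fair tosses needed for $2n$ successes. So it is at most $8n$ with probability $1-O(1/n)$. Moreover, $\Pr(|\xi_j|\ge\sqrt w/4)>0.6$. So with probability $1-O(1/n)$, at least $16n$ indices satisfy $|\xi_j|\ge\sqrt w/4$.

When both events hold, at least $8n$ of these indices have undisclosed signs, which are still independent and fair. An error below $\sqrt w/4$ would identify all of them, and this has conditional probability at most $2^{-8n}$. ∎

### 6.2 A Matching Encoder – Proof of Proposition 2

*Step 1: Refinement.* Put $D=8d/\eta$ and $m=\lfloor n/((2d+2)(D+1))\rfloor$. Define
$$\lambda_1=\ell_r(n),\qquad\lambda_{i+1}=\lambda_i\lceil e^{\lambda_i}/\lambda_i\rceil\in[e^{\lambda_i},2e^{\lambda_i}],\qquad h^2=T\lambda_1/m.$$
Then $\lambda_i\ge i$ and $\lambda_r\ge\log n$. The *level-$i$ intervals* form the partition of $[0,T]$ into $m\lambda_i/\lambda_1$ intervals of length $h^2/\lambda_i$. These partitions are nested.

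Call an interval *rough* if some coordinate of $y$ has range greater than $5h$ on it. By the reflection principle, a level-$i$ interval is rough with probability at most $2de^{-3\lambda_i}$.

We *visit* every level-1 interval. For $i<r$, we then visit all level-$(i+1)$ subintervals of each rough visited level-$i$ interval. Let $\hat y$ interpolate $y$ linearly at the endpoints of all visited intervals. On each level-1 interval, $\hat y$ depends only on the path there, so $\hat y$ is $m$-admissible.

The probability that some level-$r$ interval is rough is at most $2dm\lambda_re^{-3\lambda_r}\le2d/n$. Otherwise $\|y-\hat y\|\le5\sqrt d\,h$. This proves the error bound.

*Step 2: Counting Heads.* The number $N_{i+1}$ of visited level-$(i+1)$ intervals satisfies
$$\mathbb EN_{i+1}\le m\lambda_{i+1}\cdot2de^{-3\lambda_i}\le4dm\,e^{-2i}.$$
By Markov's inequality, $N_{i+1}\le Dm2^{-i}$ for all $i\ge1$, except with probability at most $4d/D=\eta/2$.

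Give layer $1$ room for $m$ intervals, and layer $i+1$ room for $\lfloor Dm2^{-i}\rfloor$ intervals. Each interval uses two sampling heads for its endpoints. Except in layer $r$, it also uses $2d$ distance heads for the coordinatewise extrema. The total is at most $n$.

*Step 3: Implementation.* For an interval $I$, let $\chi_I:[0,T]\to[0,1]$ be continuous and equal to one exactly on $I$. For any Euclidean norm and any unit vector $u$,
$$\|y+\kappa\chi_Iu\|-\kappa\longrightarrow\max_{t\in I}\langle u,y_t\rangle\qquad(\kappa\to\infty).$$
So distance heads approximate the required extrema.

There are finitely many intervals, and almost surely no range equals $5h$. We can therefore choose $\kappa$ large and $\zeta>0$ small such that the following holds outside an event of probability $\eta/2$. Each approximate range lies on the same side of $5h$ as the true range, and at distance at least $\zeta$ from $5h$.

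On this set, a ReLU ramp computes each roughness indicator exactly. The heads of the next layer are a function of finitely many such indicators, so a ReLU MLP computes them exactly too. The indicators are locally constant functions of the outputs. Given the indicators, $\hat y$ is linear in the samples. Hence $\hat y$ is a continuous function of the outputs. ∎

### 6.3 Stability of the Filter – Proof of Proposition 3

The coefficients are bounded, so $\|Z_t-Z_s\|_{L^4}\le C|t-s|^{1/2}$. The Lipschitz condition then gives
$$\|\gamma_t-\gamma_s\|_{L^4}\le C|t-s|^{1/2}.\tag{10}$$

Define $\tilde Z$ by (3), with $y_t-y_{t_j}$ in place of $\hat y_t-\hat y_{t_j}$ and with the same $\hat\alpha_j,\hat\gamma_j$. Then $\tilde Z=\hat Z$ on the grid and $\|\tilde Z-\hat Z\|\le C\|y-\hat y\|$. By admissibility, $\tilde Z$ is an Itô process. Moreover,
$$|\gamma_{t_j}-\hat\gamma_j|\le C\big((1\wedge\|y-\hat y\|)+|Z_{t_j}-\tilde Z_{t_j}|\big).\tag{11}$$
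The bounds (10) and (11) also hold for $\alpha$.

Put $\mathcal D(t)=\mathbb E\sup_{s\le t}|Z_s-\tilde Z_s|^2$. By Doob's inequality and the Itô isometry,
$$\mathcal D(t)\le C\Big(m^{-1}+\mathbb E[1\wedge\|y-\hat y\|^2]+\int_0^t\mathcal D(s)\,ds\Big).$$
Grönwall's inequality gives $\mathcal D(T)\le C(m^{-1}+\mathbb E[1\wedge\|y-\hat y\|^2])$, and the first claim follows.

Now let $\hat y$ be the linear interpolation, and let $\omega$ be the largest oscillation of $y$ on a grid interval. Summing sixth moments gives $\|\omega\|_{L^6}\le Cm^{-1/3}$. Since $\|y-\hat y\|\le\omega$, the bound on $\mathcal D(T)$ and (11) give
$$\big\|\max_j|\gamma_{t_j}-\hat\gamma_j|\big\|_{L^2}\le Cm^{-1/3}.$$

By (10) and the Burkholder–Davis–Gundy inequality, each of the variables
$$\sup_{t_j\le t\le t_{j+1}}|Z_t-Z_{t_j}-\gamma_{t_j}(y_t-y_{t_j})|$$
has $L^4$ norm at most $C/m$. Their maximum therefore has $L^4$ norm at most $Cm^{-3/4}$. Replacing $\gamma_{t_j}$ by $\hat\gamma_j$ adds at most $\omega\max_j|\gamma_{t_j}-\hat\gamma_j|$, whose expectation is at most $Cm^{-2/3}$. This proves (4). ∎
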